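# A Direct Proof of the Metric Characterization of Well-posedness for Weak Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Wu and Gong characterized parametric well-posedness of weak vector equilibrium problems in Banach spaces by the measure of noncompactness of the approximate solution sets. This note proves their characterization by one selection argument in each direction, without the Hausdorff metric or Kuratowski's intersection theorem. The constraint mapping is assumed continuous with nonempty closed values, and the vector function is assumed $-C$-continuous. The original assumptions that the parameter space is finite dimensional and that the constraint sets are bounded are not needed. Short proofs of their other theorems are included, with one misprinted hypothesis corrected.

**Keywords** weak vector equilibrium problems, parametric well-posedness, measure of noncompactness

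**2010 Mathematics Subject Classification** 49K40, 49J40, 90C31

## 0 Introduction

A problem is well-posed when its approximate solutions lead to exact ones. Tykhonov [1] formulated this property for minimization problems with a unique solution. Furi and Vignoli [2] allowed several solutions and initiated the metric characterizations, and Zolezzi [3] treated perturbations by a parameter. Fang et al. [4] studied scalar equilibrium problems, and Bianchi et al. [5] studied vector ones. Following the method of [4], Ma et al. [6] characterized parametric well-posedness of weak vector equilibrium problems by the Kuratowski measure of noncompactness. Anh et al. [7] used this measure, and those of Hausdorff and Istrăţescu, for bilevel problems. Dey et al. [8–10] obtained analogous characterizations for split problems.

The proofs in [6] and in the more recent papers [8–10] share one scheme. For necessity, one shows that the solution set is compact and is the Hausdorff limit of the approximate solution sets, and then estimates the measure of noncompactness by the Hausdorff distance. For sufficiency, one shows that the approximate solution sets are closed and that their intersection is the solution set. Kuratowski's intersection theorem [11, p. 412] then gives compactness and Hausdorff convergence, from which a convergent subsequence is recovered. In [6] and [9], closedness is obtained by taking the parameter space finite dimensional.

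We prove the main characterization of [6], Theorem 2.2 there and below, without any of these intermediate statements. If the measure of noncompactness stays away from zero, we choose an approximating sequence whose terms are uniformly separated. If it tends to zero, the pigeonhole principle gives every approximating sequence a Cauchy subsequence. Continuity of the constraint mapping, closedness of its values and $-C$-continuity of the function enter only to show that the limit is a solution. The proof uses nothing beyond the definitions and Lemma 2.1, which is proved here in a few lines. We also recover the other theorems of [6].

## 1 Preliminaries and definitions

Let $X$ be a real Banach space, $P$ a normed space and $Y$ a real Hausdorff topological vector space. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior, and fix $c\in\operatorname{int}C$. For $a,b\in Y$ write
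$$a\le b\iff b-a\in C,\qquad a<b\iff b-a\in\operatorname{int}C.$$
Since $C+\operatorname{int}C\subset\operatorname{int}C$, the relations $a<b\le b'$ imply $a<b'$.

The data are a nonempty set $E\subset X$, a set-valued mapping $A$ on $P$ with nonempty values $A(p)\subset E$, and a function $F:P\times E\times E\to Y$. For $p\in P$ and $\varepsilon\ge0$ put
$$T(p,\varepsilon)=\{x\in A(p):\ F(p,x,y)\not<-\varepsilon c\ \text{ for all }y\in A(p)\}.$$
These sets increase with $\varepsilon$. The weak vector equilibrium problem $(\mathrm{WVEP})_p$ asks for a point of $S(p)=T(p,0)$.

**Definition 1.1** A mapping $h$ from a topological space into $Y$ is *$-C$-continuous* if, for each point $w$ and each neighborhood $V$ of $0$ in $Y$, we have $h(w')\in h(w)+V-C$ for all $w'$ near $w$.

Taking $V=b-h(w)-\operatorname{int}C$, we see that such a mapping satisfies
$$h(w)<b,\quad w_n\to w\quad\Longrightarrow\quad h(w_n)<b\ \text{ for large }n.\tag{1}$$

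**Definition 1.2** The mapping $A$ is *upper semicontinuous* if, for each $p$, every open set containing $A(p)$ contains $A(q)$ for all $q$ near $p$. It is *lower semicontinuous* if, whenever $p_n\to p$ and $y\in A(p)$, there are $y_n\in A(p_n)$ with $y_n\to y$. It is *continuous* if it has both properties.

Applied to the open sets $\{x:d(x,A(p))<r\}$, upper semicontinuity gives
$$p_n\to p,\quad x_n\in A(p_n)\quad\Longrightarrow\quad d(x_n,A(p))\to0.\tag{2}$$

**Definition 1.3** The *measure of noncompactness* $\mu(D)$ of a set $D\subset X$ is the infimum of all $t>0$ such that finitely many sets of diameter less than $t$ cover $D$. For unbounded $D$ this means $\mu(D)=+\infty$.

We work under either of the following hypotheses.

**(H1)** $A$ is continuous with closed values, and $F$ is $-C$-continuous on $P\times E\times E$.

**(H2)** $E$ is closed, $A(p)=E$ for all $p$, and $F(\cdot,\cdot,y)$ is $-C$-continuous on $P\times E$ for each $y\in E$.

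## 2 Well-posedness for weak vector equilibrium problems

The following notions are those of [6].

**Definition 2.1** A sequence $\{x_n\}$ is *approximating at $p$*, corresponding to a sequence $p_n\to p$, if $x_n\in T(p_n,\varepsilon_n)$ for some positive numbers $\varepsilon_n\to0$.

**Definition 2.2** The family $\{(\mathrm{WVEP})_p:p\in P\}$ is *parametric uniquely well-posed* if, for every $p$, the set $S(p)$ has exactly one point and all approximating sequences at $p$ converge to it.

**Definition 2.3** The family is *parametric well-posed* if, for every $p$, the set $S(p)$ is nonempty and each approximating sequence at $p$ has a subsequence with limit in $S(p)$.

The approximate solution sets are
$$\Omega_p(\delta,\varepsilon)=\bigcup_{\|q-p\|\le\delta}T(q,\varepsilon),\qquad\delta\ge0,\ \varepsilon>0.$$
They contain $S(p)$ and increase with $\delta$ and $\varepsilon$. Their limiting behavior as $(\delta,\varepsilon)\to(0,0)$ can therefore be read along the decreasing sequence $\Omega_n=\Omega_p(1/n,1/n)$, where $p$ is fixed. Two facts follow at once from the definitions.

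**(a)** Every sequence with $x_n\in\Omega_n$ for all $n$ is approximating at $p$.

**(b)** If $\{x_n\}$ is approximating at $p$, then each $\Omega_m$ contains $x_n$ for all large $n$.

**Lemma 2.1** Assume (H1) or (H2). If a subsequence of an approximating sequence at $p$ converges, then its limit belongs to $S(p)$.

**Proof** A subsequence of an approximating sequence is approximating. So let $x_n\in T(p_n,\varepsilon_n)$ with $p_n\to p$, $\varepsilon_n\to0$ and $x_n\to x$. Since $A(p)$ is closed, (2) gives $x\in A(p)$.

Suppose that $F(p,x,y)<0$ for some $y\in A(p)$. As $\operatorname{int}C$ is open, $F(p,x,y)<-\eta c$ for some $\eta>0$. Choose $y_n\in A(p_n)$ with $y_n\to y$, taking $y_n=y$ under (H2). By (1), for large $n$,
$$F(p_n,x_n,y_n)<-\eta c\le-\varepsilon_nc.$$
This contradicts $x_n\in T(p_n,\varepsilon_n)$. ∎

We begin with the characterization by diameters. The proof of Theorem 2.2 does not depend on it.

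**Theorem 2.1** Assume (H1) or (H2). The family $\{(\mathrm{WVEP})_p:p\in P\}$ is parametric uniquely well-posed if and only if, for every $p\in P$,
$$\Omega_p(\delta,\varepsilon)\ne\emptyset\ \text{ for all }\delta\ge0,\ \varepsilon>0,\qquad\operatorname{diam}\Omega_p(\delta,\varepsilon)\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).\tag{3}$$

**Proof** Let the family be parametric uniquely well-posed, with $S(p)=\{x_p\}$. Every $\Omega_p(\delta,\varepsilon)$ contains $x_p$. If $\operatorname{diam}\Omega_n\not\to0$, there are $r>0$ and points $x_n\in\Omega_n$ with $\|x_n-x_p\|>r$ for all $n$. By (a), this contradicts Definition 2.2.

Conversely, assume (3). By (b), every approximating sequence at $p$ is Cauchy, so by Lemma 2.1 it converges to a point of $S(p)$. Such a sequence exists by (a), hence $S(p)\ne\emptyset$. Finally, $\operatorname{diam}S(p)\le\operatorname{diam}\Omega_n\to0$. ∎

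**Remark 2.1** The statement of [6, Theorem 2.1] asks for $C$-continuity of $F$, while its proof uses $-C$-continuity. The minus sign is needed. Take $X=Y=\mathbb R$, $C=[0,\infty)$, $c=1$ and $A(p)=E=[0,1]$. Put $F(p,x,y)=-x$ for $x>0$ and $F(p,0,y)=-1$. Then $F$ is lower semicontinuous, that is, $C$-continuous. Also $\Omega_p(\delta,\varepsilon)=(0,\varepsilon]$ for $0<\varepsilon<1$, so (3) holds. Yet $S(p)=\emptyset$.

We come to the main theorem. The statement in [6, Theorem 2.2] is its special case in which (H1) holds, $P$ is finite dimensional and every $A(p)$ is bounded.

**Theorem 2.2** Assume (H1) or (H2). The family $\{(\mathrm{WVEP})_p:p\in P\}$ is parametric well-posed if and only if, for every $p\in P$,
$$\Omega_p(\delta,\varepsilon)\ne\emptyset\ \text{ for all }\delta,\varepsilon>0,\qquad\mu(\Omega_p(\delta,\varepsilon))\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).\tag{4}$$

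**Proof** Let the family be parametric well-posed. Then $\Omega_p(\delta,\varepsilon)\supset S(p)\ne\emptyset$. If $\mu(\Omega_n)\not\to0$, monotonicity gives $r>0$ with $\mu(\Omega_n)>2r$ for all $n$. Thus no $\Omega_n$ is covered by finitely many closed balls of radius $r$, and we can choose successively
$$x_n\in\Omega_n\quad\text{with}\quad\|x_n-x_j\|>r\ \text{ for all }j<n.$$
This sequence is approximating by (a) and has no convergent subsequence, a contradiction.

Conversely, assume (4) and let $\{x_n\}$ be approximating at $p$. For each $k\ge1$, some $\Omega_m$ is covered by finitely many sets of diameter less than $1/k$. By (b), their union contains $x_n$ for all large $n$. The pigeonhole principle therefore gives, successively, infinite sets of indices $N_1\supset N_2\supset\cdots$ with
$$\operatorname{diam}\{x_n:n\in N_k\}<1/k.$$
Choose $n_1<n_2<\cdots$ with $n_k\in N_k$. Then $\{x_{n_k}\}$ is Cauchy, so it converges, and its limit lies in $S(p)$ by Lemma 2.1. An approximating sequence exists by (a), so $S(p)\ne\emptyset$ as well. ∎

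**Remark 2.2** The two selections are classical. They are the ones used to prove that a metric space is totally bounded exactly when every sequence in it has a Cauchy subsequence. Separated sequences also underlie the Istrăţescu measure used in [7], and compactness properties of families of sets are studied in general in [12]. The pigeonhole selection appears in [6] too, as one step in proving Hausdorff convergence. The arguments for Lemma 2.1 and Theorem 2.1 are essentially those of [6]. The simplification lies in applying the selections to the approximating sequences themselves, which makes the intermediate statements listed in Section 0 unnecessary.

**Remark 2.3** One of those intermediate statements can fail under (H1). Take $P=\ell^2$, $X=Y=E=\mathbb R$, $C=[0,\infty)$, $F=0$ and
$$A(q)=\Big\{\sum_{k\ge1}(1-1/k)\,q_k^2\Big\}.$$
Then $\Omega_0(\delta,\varepsilon)=[0,\delta^2)$ is not closed for any $\delta>0$. The usual scheme would need a further step with closures here, whereas the proof above applies unchanged.

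For compact constraint sets, solvability is enough. The next result contains Theorems 2.3 and 2.4 and Corollary 2.1 of [6], and places no restriction on the dimension of $X$.

**Theorem 2.3** Assume (H1) or (H2), and let every $A(p)$ be compact. The family $\{(\mathrm{WVEP})_p:p\in P\}$ is parametric well-posed if and only if every $S(p)$ is nonempty. It is parametric uniquely well-posed if and only if every $S(p)$ is a singleton.

**Proof** Only sufficiency needs proof. Let $\{x_n\}$ be approximating at $p$. By (2), there are $a_n\in A(p)$ with $\|x_n-a_n\|\to0$. Since $A(p)$ is compact, $\{x_n\}$ has a convergent subsequence, and Lemma 2.1 puts its limit in $S(p)$. If $S(p)=\{x_p\}$, the same argument shows that every subsequence of $\{x_n\}$ has a further subsequence converging to $x_p$. Hence $x_n\to x_p$. ∎

The last result is [6, Theorem 2.5], a parametric form of a theorem in [5]. We keep the concavity argument of [6], but cut the segments by a sphere instead of the boundary of a neighborhood of $S(p)$. This rescaling is standard; see, for example, the proof of [8, Theorem 4.1]. It removes the case analysis that locates the cutting points in [6].

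**Theorem 2.4** Let $X$ be finite dimensional, let $E$ be closed and convex, and let $A(p)=E$ for all $p$. Assume that

(i) every $S(p)$ is nonempty and bounded;

(ii) $F(p,x,x)=0$ for all $p\in P$ and $x\in E$, and $F(p,x,y)\notin-\operatorname{bd}C$ whenever $x\in S(p)$ and $y\in E\setminus S(p)$;

(iii) for all $x,y\in E$, the mapping $F(\cdot,x,y)$ is continuous and $F(\cdot,\cdot,y)$ is $-C$-continuous;

(iv) every $F(p,\cdot,y)$ is $C$-concave, that is, for $u,v\in E$ and $t\in[0,1]$,
$$(1-t)F(p,u,y)+tF(p,v,y)\le F(p,(1-t)u+tv,y);$$

(v) $\{F(p_n,x_n,y)\}$ is bounded in $Y$ whenever $y\in E$ and $\{x_n\}$ is an approximating sequence corresponding to $\{p_n\}$.

Then the family $\{(\mathrm{WVEP})_p:p\in P\}$ is parametric well-posed.

**Proof** Let $\{x_n\}$ be approximating at $p$, corresponding to $\{p_n\}$. Since (H2) holds and $X$ is finite dimensional, by Lemma 2.1 it suffices to exclude $\|x_n\|\to\infty$.

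Suppose that $\|x_n\|\to\infty$. Fix $u\in S(p)$ and $R>\operatorname{diam}S(p)$. For large $n$ put
$$t_n=\frac{R}{\|x_n-u\|}\in(0,1),\qquad z_n=(1-t_n)u+t_nx_n\in E.$$
Then $t_n\to0$ and $\|z_n-u\|=R$. After passing to a subsequence, $z_n\to z\in E$ with $\|z-u\|=R$, so $z\notin S(p)$.

Let $\eta>0$. Since $F(p,z,z)=0<\eta c$, condition (iv) and (1) give, for large $n$,
$$(1-t_n)F(p_n,u,z)+t_nF(p_n,x_n,z)\le F(p_n,z_n,z)<\eta c.$$
The left side tends to $F(p,u,z)$ by (iii) and (v). As $C$ is closed, letting $n\to\infty$ and then $\eta\to0$ yields $F(p,u,z)\in-C$. But this vector is not in $-\operatorname{int}C$, because $u\in S(p)$, and it is not in $-\operatorname{bd}C$, by (ii). This is a contradiction. ∎

## References

[1] Tykhonov A N. On the stability of the functional optimization problem [J]. *USSR Computational Mathematics and Mathematical Physics*, 1966, **6**: 28-33.

[2] Furi M, Vignoli A. About well-posed optimization problems for functionals in metric spaces [J]. *Journal of Optimization Theory and Applications*, 1970, **5**(3): 225-229.

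[3] Zolezzi T. Extended well-posedness of optimization problems [J]. *Journal of Optimization Theory and Applications*, 1996, **91**: 257-266.

[4] Fang Y P, Hu R, Huang N J. Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints [J]. *Computers and Mathematics with Applications*, 2008, **55**: 89-100.

[5] Bianchi M, Kassay G, Pini R. Well-posedness of vector equilibrium problems [J]. *Mathematical Methods of Operations Research*, 2009, **70**: 171-182.

[6] Ma B C, Wu J J, Gong X H. Parametric well-posedness for weak vector equilibrium problems [J]. *Operations Research Transactions*, 2011, **15**(4).

[7] Anh L Q, Khanh P Q, Van D T M. Well-posedness under relaxed semicontinuity for bilevel equilibrium and optimization problems with equilibrium constraints [J]. *Journal of Optimization Theory and Applications*, 2012, **153**: 42-59.

[8] Dey S, Vetrivel V, Xu H K. Well-posedness for the split equilibrium problem. arXiv:2305.02696.

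[9] Dey S, Gibali A, Reich S. Levitin-Polyak well-posedness for split equilibrium problems. arXiv:2208.07126.

[10] Dey S, Reich S. Levitin-Polyak well-posedness of split multivalued variational inequalities. arXiv:2311.18060.

[11] Kuratowski K. Topology [M]. New York: Academic Press, 1968.

[12] Dolecki S, Greco G H, Lechicki A. Compactoid and compact filters [J]. *Pacific Journal of Mathematics*, 1985, **117**: 69-98.
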